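\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,stmaryrd}
\usepackage{hyperref}

\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\NN}{\mathbf{N}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\TT}{\mathbf{T}}
\newcommand{\WW}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\eye}{\mathbf{I}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\best}[1]{\llbracket #1\rrbracket_r}
\newcommand{\Gnys}{\G_{(r)}^{nys}}
\newcommand{\Gopt}{\G_{(r)}^{opt}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
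\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\begin{document}

\title{Comparing Fixed-Rank Nystr\"om Approximations via the Triangle
Inequality: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Nystr\"om approximation of a kernel matrix can be reduced to a prescribed
rank by truncating either its inner matrix or the approximation as a whole.
Pourkamali-Anaraki and Becker proved that the second choice is never worse in
the trace norm. Their argument passes through the square root of the kernel
matrix and a rank-constrained least squares problem. In this paper, we derive
the theorem from two one-line identities and the triangle inequality. The
point is that the untruncated approximation lies between the kernel matrix and
the first choice in the semidefinite order, and trace-norm distances add along
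this order. The proof needs no rank assumption. It also shows that the theorem
holds exactly for landmark points outside the data set.
\end{abstract}

\section{Introduction}\label{sec:intro}
Kernel methods represent data points $\x_1,\ldots,\x_n$ by a symmetric positive
semidefinite (SPSD) matrix $\K\in\R^{n\times n}$ with entries
$K_{ij}=\kappa(\x_i,\x_j)$. When $n$ is large, this matrix is usually replaced
by one of low rank. The Nystr\"om method \cite{WS} picks landmark points
$\z_1,\ldots,\z_m$, evaluates $C_{ij}=\kappa(\x_i,\z_j)$ and
$W_{ij}=\kappa(\z_i,\z_j)$, and returns $\G=\CC\WW^\dagger\CC^T$.

To reach a target rank $r\le m$, the \emph{standard} method truncates the
eigenvalue decomposition of $\WW$, whereas the \emph{modified} method
\cite{PB16,TYUC,WGM} truncates that of $\G$. The main theorem of
Pourkamali-Anaraki and Becker \cite[Theorem~3]{PB} says that, if $\CC=\K\PP$
and $\WW=\PP^T\K\PP$ for some matrix $\PP$, the trace-norm error of the
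modified method is at most that of the standard method.

The proof in \cite{PB} starts from the singular value decomposition of
$\K^{1/2}\PP$. It writes each approximation as an orthogonal projector
multiplied on both sides by $\K^{1/2}$, using a lemma from \cite{WGM} for the
modified method. It then converts both errors into squared Frobenius errors for
$\K^{1/2}$, and compares them by a lemma from \cite{BDM} on low-rank
approximation within a subspace. We show that all of these steps can be
omitted if distances are measured from $\G$.

\subsection{Contributions}
This paper contains the following results.
\begin{enumerate}
\item Theorem~\ref{thm:main} is the theorem of \cite{PB}, for every SPSD matrix
$\K$ and every $\PP$, with a proof of a few lines. Besides basic properties of
the trace norm, the proof uses only that truncation gives a best rank-$r$
approximation. Remark~\ref{rmk:direct} shows how to do without quoting even
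that fact.
\item The same argument gives Theorem~\ref{thm:more}, the result of
\cite[Theorem~6]{PB} on adding landmark points.
\item Theorem~\ref{thm:out} extends both inequalities to arbitrary landmark
points. For this case, \cite[Section~6]{PB} gives a perturbation bound and a
quantization bound, but not the inequalities themselves.
\end{enumerate}

The individual ingredients are known. Positivity of $\K-\G$ is the classical
positivity of a Schur complement; see \cite{BW,Gittens} for the Nystr\"om
setting. Trace-norm errors of truncated Nystr\"om approximations are computed
as traces in \cite{YTFUC} and \cite[Lemma~2.3]{PMM}, and the latter paper works
directly from the hypothesis that $\G$ and $\K-\G$ are SPSD. The closest
argument is that of Tropp et al.\ \cite[Proposition~A.6]{TYUC}, who apply the
triangle inequality through $\G$ and then the optimality of its truncation, as
we do. They compare with the best rank-$r$ approximation of $\K$ and incur an
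additive term $2\|\K-\G\|$. Our observation is that nothing is lost when one
compares with the standard Nystr\"om approximation in the trace norm. We are
not aware of an earlier proof of the comparison other than that of \cite{PB}.

\subsection{Paper Organization}
Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:methods} defines
the two methods. The proof is in Section~\ref{sec:theory}.
Section~\ref{sec:out} treats out-of-sample landmark points, and
Section~\ref{sec:conclusion} concludes.

\section{Notation and Preliminaries}\label{sec:notation}
All matrices are real. For symmetric $\X$ and $\Y$, we write $\X\preceq\Y$ or
$\Y\succeq\X$ if $\Y-\X$ is SPSD. The trace norm $\|\cdot\|_*$ is the sum of the
singular values. On SPSD matrices it equals the trace, so:
\begin{equation}\label{eq:add}
\|\X\|_*+\|\Y\|_*=\|\X+\Y\|_*\qquad\text{for }\X,\Y\succeq\zero.
\end{equation}

An SPSD matrix of rank $\rho$ has an eigenvalue decomposition (EVD)
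$\X=\sum_{i\le\rho}\lambda_i\uu_i\uu_i^T$, with orthonormal $\uu_i$ and
$\lambda_1\ge\cdots\ge\lambda_\rho>0$. Its pseudo-inverse and its truncation to
rank $r\ge1$ are:
\[
\X^\dagger=\sum_{i\le\rho}\lambda_i^{-1}\uu_i\uu_i^T,\qquad
\best{\X}=\sum_{i\le\min(r,\rho)}\lambda_i\uu_i\uu_i^T.
\]
Ties between eigenvalues may be broken in any way. The truncation is called a
best rank-$r$ approximation because of the textbook inequality \cite{Mirsky}:
\begin{equation}\label{eq:best}
\|\X-\best{\X}\|_*\le\|\X-\B\|_*\qquad\text{whenever }\rank(\B)\le r.
\end{equation}
The same inequality holds in the Frobenius norm $\|\cdot\|_F$.

\section{The Standard and Modified Nystr\"om Methods}\label{sec:methods}
Given $\CC\in\R^{n\times m}$ and an SPSD matrix $\WW\in\R^{m\times m}$, the
untruncated, standard and modified approximations are, respectively:
\begin{equation}\label{eq:def}
\G=\CC\WW^\dagger\CC^T,\qquad
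\Gnys=\CC\best{\WW}^\dagger\CC^T,\qquad
\Gopt=\best{\G}.
\end{equation}
All three are SPSD, and the last two have rank at most $r$. If the landmark
points are taken from the data set, then $\CC=\K\PP$ and $\WW=\PP^T\K\PP$,
where $\PP$ consists of the corresponding columns of the identity matrix
$\eye$.

\begin{exa}
A small case shows what to look for. Take $r=1$ and select the first two
columns of the matrix $\K$ below:
\[
\K=\begin{bmatrix}2&0&0\\0&1&2\\0&2&5\end{bmatrix},\qquad
\G=\underbrace{\begin{bmatrix}2&0&0\\0&0&0\\0&0&0\end{bmatrix}}_{\G_{(1)}^{nys}}
+\underbrace{\begin{bmatrix}0&0&0\\0&1&2\\0&2&4\end{bmatrix}}_{\G_{(1)}^{opt}}.
\]
The trace-norm errors of the standard and modified methods are $1+5$ and $1+2$.
Each method pays $\|\K-\G\|_*=1$ plus its own distance from $\G$, and the
modified method is designed to minimize that distance.
\end{exa}

\section{Main Theoretical Results}\label{sec:theory}

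\begin{thm}[Truncating $\G$ is at least as accurate as truncating $\WW$]
\label{thm:main}
Let $\K\in\R^{n\times n}$ be SPSD, let $\PP\in\R^{n\times m}$ be arbitrary, and
let $1\le r\le m$. With $\CC=\K\PP$ and $\WW=\PP^T\K\PP$, the approximations
\eqref{eq:def} satisfy:
\[
\|\K-\Gopt\|_*\le\|\K-\Gnys\|_*.
\]
\end{thm}

\begin{proof}
Put $\A=\eye-\PP\WW^\dagger\CC^T$. Expanding and using
$\WW^\dagger\WW\WW^\dagger=\WW^\dagger$ gives $\A^T\K\A=\K-\G-\G+\G$, that is:
\begin{equation}\label{eq:upper}
\K-\G=\A^T\K\A\succeq\zero.
\end{equation}
Substituting the EVD $\WW=\sum_{i\le\rho}\sigma_i\vv_i\vv_i^T$ into
\eqref{eq:def} gives:
\begin{equation}\label{eq:lower}
\G-\Gnys=\sum_{r<i\le\rho}\sigma_i^{-1}(\CC\vv_i)(\CC\vv_i)^T\succeq\zero.
\end{equation}
Therefore:
\begin{align*}
\|\K-\Gopt\|_*
&\le\|\K-\G\|_*+\|\G-\Gopt\|_* &&\text{by the triangle inequality,}\\
&\le\|\K-\G\|_*+\|\G-\Gnys\|_* &&\text{by \eqref{eq:best},}\\
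&=\|\K-\Gnys\|_* &&\text{by \eqref{eq:add}.}\qedhere
\end{align*}
\end{proof}

The last three lines use nothing about $\Gnys$ except its rank and
\eqref{eq:lower}. Hence, for any SPSD $\G$ and symmetric $\B$, they prove:
\begin{equation}\label{eq:principle}
\B\preceq\G\preceq\K,\quad\rank(\B)\le r
\quad\Longrightarrow\quad
\|\K-\best{\G}\|_*\le\|\K-\B\|_*.
\end{equation}

\begin{remark}\label{rmk:direct}
Quoting \eqref{eq:best} is only a convenience, since \eqref{eq:principle} also
follows directly from the EVD $\G=\sum_i\lambda_i\uu_i\uu_i^T$. Both errors in
\eqref{eq:principle} are SPSD, so the claim is that
$\trace(\B)\le\trace(\best{\G})$. This is clear if $\best{\G}=\G$. Otherwise,
note that $\G\preceq\lambda_r\eye+\TT$, where
$\TT=\sum_{i\le r}(\lambda_i-\lambda_r)\uu_i\uu_i^T\succeq\zero$. Let $\QQ$ have
$r$ orthonormal columns whose span contains the range of $\B$. Then:
\[
\trace(\B)=\trace(\QQ^T\B\QQ)\le\trace(\QQ^T\G\QQ)
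\le r\lambda_r+\trace(\TT)=\trace(\best{\G}).
\]
The bound on $\trace(\QQ^T\G\QQ)$ just derived is Fan's maximum principle
\cite{Fan}.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} fails in the Frobenius norm \cite[Remark~5]{PB}, and the
only step of its proof that breaks is \eqref{eq:add}. Since $\trace(\X\Y)\ge0$
for SPSD matrices, we still have $\|\X\|_F+\|\Y\|_F\le\sqrt2\,\|\X+\Y\|_F$. The
same proof thus gives $\|\K-\Gopt\|_F\le\sqrt2\,\|\K-\Gnys\|_F$.
\end{remark}

Another choice of $\B$ in \eqref{eq:principle} recovers the second theorem of
\cite{PB}.

\begin{thm}[Adding landmark points cannot hurt]\label{thm:more}
In the setting of Theorem~\ref{thm:main}, let $\widetilde{\PP}$ be obtained by
appending columns to $\PP$, and let $\widetilde{\G}$ be the untruncated
approximation built from $\widetilde{\PP}$. Then:
\[
\|\K-\best{\widetilde{\G}}\|_*\le\|\K-\best{\G}\|_*.
\]
\end{thm}

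\begin{proof}
Write $\widetilde{\WW}=\widetilde{\PP}^T\K\widetilde{\PP}$. The matrix
$\K-\widetilde{\G}$ is SPSD by \eqref{eq:upper}, and:
\[
\widetilde{\PP}^T(\K-\widetilde{\G})\widetilde{\PP}
=\widetilde{\WW}-\widetilde{\WW}\widetilde{\WW}^\dagger\widetilde{\WW}=\zero.
\]
So $(\K-\widetilde{\G})\widetilde{\PP}=\zero$, which gives
$\widetilde{\G}\PP=\CC$ and $\PP^T\widetilde{\G}\PP=\WW$. We may therefore use
\eqref{eq:upper} with $\widetilde{\G}$ in place of $\K$, and obtain:
\begin{equation}\label{eq:nested}
\G\preceq\widetilde{\G}\preceq\K.
\end{equation}
Now apply \eqref{eq:principle} to $\widetilde{\G}$ with $\B=\best{\G}\preceq\G$.
\end{proof}

\section{Extension to Out-of-Sample Landmark Points}\label{sec:out}
For landmark points outside the data set, such as K-means centroids, there may
be no $\PP$ with $\CC=\K\PP$ and $\WW=\PP^T\K\PP$. However,
\eqref{eq:principle} does not mention $\PP$. It needs only the order relations,
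which are familiar from the description of $\G$ as the kernel matrix of a
subspace of the feature space (see, e.g., \cite[Section~1.1]{HG}). We deduce
them here from \eqref{eq:nested}.

\begin{thm}\label{thm:out}
Let $\kappa$ be a kernel whose matrix on every finite list of points is SPSD,
and let $\K$ be its matrix on $\x_1,\ldots,\x_n$. Form $\CC$ and $\WW$ from
arbitrary landmark points $\z_1,\ldots,\z_m$, and let $\widetilde{\G}$ be the
untruncated approximation built from any list of landmark points that extends
this one. Then, for $1\le r\le m$:
\[
\|\K-\best{\widetilde{\G}}\|_*\le\|\K-\Gopt\|_*\le\|\K-\Gnys\|_*.
\]
\end{thm}

\begin{proof}
Let $\M$ be the kernel matrix of the data points followed by all the landmark
points. Both lists of landmark points are in-sample for $\M$. By
\eqref{eq:nested}, the two untruncated approximations of $\M$ satisfy
$\NN\preceq\widetilde{\NN}\preceq\M$. Taking leading $n\times n$ blocks gives
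$\G\preceq\widetilde{\G}\preceq\K$. Also, $\Gnys\preceq\G$ by \eqref{eq:lower},
which did not use $\PP$. Apply \eqref{eq:principle} to $\widetilde{\G}$ with
$\B=\Gopt$, and to $\G$ with $\B=\Gnys$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
The comparison theorem of Pourkamali-Anaraki and Becker is a consequence of the
ordering $\Gnys\preceq\G\preceq\K$. The trace-norm error of any matrix below
$\G$ equals the error of $\G$ plus its distance from $\G$, and among matrices of
rank at most $r$ that distance is smallest for $\best{\G}$. This one observation
also accounts for the effect of additional landmark points, and it applies
whether or not the landmark points belong to the data set.

\end{document}
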